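# The Cubic Price of Safety: Minimax Off-Policy Learning in CMDP from a Single Trajectory

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how long a logged trajectory must be for learning an exactly safe, $\epsilon$-optimal policy in a Constrained Markov Decision Process (CMDP) with $S$ states, $A$ actions and $I$ constraints. Let $H$ be the effective horizon, $\tau$ the mixing time of the behavior policy, $C$ the single-policy concentrability coefficient, $\varphi$ the Slater margin, and $\mathcal N=\min\{SA,S+I\}$. For normalized returns, we give a polynomial-time algorithm that needs
$$\tilde O\left(\frac{\mathcal NC\min\{H,C\tau\}}{(\varphi\epsilon)^2}+\frac{C\min\{H,C\tau/(\varphi\epsilon)\}}{(\varphi\epsilon)^2}+\frac{SC\tau}{\varphi\epsilon}\right)$$
samples. We prove a matching lower bound for every $H$ up to order $C\tau/(\varphi\epsilon)$, beyond which the upper bound stops growing. The optimal rate that holds for all discount factors is therefore **cubic** in $1/(\varphi\epsilon)$, although it is quadratic without constraints. The cubic term depends only logarithmically on $S$, $A$ and $I$. For long horizons the learned policy occasionally calls the behavior policy, and we show that this access cannot be dropped.

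## 1 Introduction

Safe reinforcement learning is commonly modeled by a CMDP $\mathcal M=(\mathcal S,\mathcal A,P,r,(u_i)_{i\in[I]},\gamma,\rho_0)$. There are at most $S$ states and $A$ actions, $P$ is the transition kernel, and $\rho_0$ is the initial distribution. The reward $r$ and the utilities $u_i$ take values in $[-1,1]$. We take $\gamma\in[\frac12,1]$ and write $\beta=1-\gamma$ and $H=1/\beta$.

The occupancy measure of a policy is $d^\pi(s,a)=\beta\sum_t\gamma^t\mathbb P(s_t=s,a_t=a)$. For $\gamma=1$ it is the long-run frequency. The problem is
$$\max_\pi\ J(\pi):=\langle d^\pi,r\rangle\qquad\text{s.t.}\qquad J_i^u(\pi):=\langle d^\pi,u_i\rangle\ge0,\quad i\in[I].\tag{1}$$
Returns lie in $[-1,1]$, and we quote all earlier bounds in this normalization.

Chen, Zhang and Wen [1] studied (1) offline under single-policy concentrability. When the data are one trajectory with mixing time $\tau$, their algorithm finds a safe $\epsilon$-optimal policy from $\tilde O(\tau^2\mathcal NCH^2/(\varphi\epsilon)^2)$ samples. Their lower bound, $\Omega(\mathcal NCH/\epsilon^2)$, is for independent samples. These bounds suggest that a trajectory is a less convenient form of independent data, and that constraints do not affect the exponent of $\epsilon$.

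We show that neither suggestion is correct. The complexity is $M(\varphi\epsilon,C)$, where
$$M(\epsilon,C):=\frac{\mathcal NC\min\{H,C\tau\}}{\epsilon^2}+\frac{C\min\{H,C\tau/\epsilon\}}{\epsilon^2}+\frac{SC\tau}{\epsilon}.\tag{2}$$

**Main Contribution.**

- We give an algorithm that finds a safe $\epsilon$-optimal policy from $\tilde O(M(\varphi\epsilon,C))$ samples for every $\gamma$, including $\gamma=1$. Only the behavior policy is assumed to mix.
- We prove that all three terms are necessary for $H\lesssim C\tau/(\varphi\epsilon)$, even for history-dependent output policies. The best bound valid for all $\gamma$ is thus
$$\tilde\Theta\left(\frac{\mathcal NC^2\tau}{(\varphi\epsilon)^2}+\frac{C^2\tau}{(\varphi\epsilon)^3}\right).\tag{3}$$
- We show that the cubic term is caused by the constraints. It is absent when $I=0$. It is present with four states, one constraint and a constant Slater margin, even if a violation of $\epsilon$ is allowed.
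- We prove a bias bound for one-step value estimates that holds for all deviation-controlled policies at once and is linear in the horizon. This keeps the factor $\mathcal N$ out of the cubic term.

**Related Work.** Without constraints, the offline rate for independent samples is $\tilde\Theta(SCH/\epsilon^2)$ [2, 3]. Yan et al. [4] attain this upper bound from a trajectory when $\epsilon$ is small. For CMDPs with a simulator, the minimax rates are quadratic in $1/(\varphi\epsilon)$ in both the discounted [5] and the average-reward [6] settings. They grow with the horizon or the bias span. The offline bound of [7] for linear CMDPs is also quadratic in $1/\epsilon$.

Unconstrained offline average-reward guarantees depend on the mixing times or spans of all policies [8, 9], or on the span and hitting radius of the target policy [10]. Zurek et al. [10] also show that covering the target's stationary distribution is insufficient for general datasets. We know of no earlier offline CMDP bound that depends on the dynamics only through $\tau$ and $C$.

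Several ingredients are borrowed.

- The deviation-controlled set is from [1], and constraint tightening is from [11].
- Best responses against multiplicative weights were used for offline CMDPs in [12].
- Our estimator is the doubly robust one [13], and our variance identities are of the type in [14].
- Approximate resets [15] and falling back on the logging policy [16] are earlier relatives of our output policies.
- Appendix A uses the level-set averaging familiar from graph partitioning. Appendix C uses the Bellman-function method from martingale theory.

## 2 Problem setup

For a vector $x$ indexed by pairs $z=(s,a)$, let $x_{\mathcal S}(s)=\sum_ax(s,a)$ and $xP=\sum_zx(z)P(\cdot|z)$. We write $\nu V$ for the integral of $V$ against $\nu$. The symbols $\lesssim$ and $O(\cdot)$ hide universal constants.

### 2.1 LP formulation

An *occupancy measure* is a probability vector $d$ with $d_{\mathcal S}=\beta\rho_0+\gamma\,dP$. It is *safe* if $\langle d,u_i\rangle\ge0$ for all $i$. Let $J^*$ be the maximum of $\langle d,r\rangle$ over safe occupancy measures. For $\gamma<1$ this is the value of (1) over all policies [17]. For $\gamma=1$ it bounds the return of every safe policy.

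### 2.2 Off-policy learning from a trajectory

**Assumption 2.1.** The data are $N$ steps of a stationary behavior policy $\pi_b$, started anywhere. Each step reveals an *outcome*: the next state, and unbiased observations in $[-1,1]$ of the reward and utilities. Given the past, the law of the outcome depends only on the current pair. The state chain $P_b$ is irreducible with stationary law $\mu$, and $\max_s\|P_b^\tau(s,\cdot)-\mu\|_{TV}\le\frac14$.

We set $\mu(s,a)=\mu(s)\pi_b(a|s)$. The learner knows $\rho_0$ and the integer $\tau$, but not $P$ or $\mu$. The deployed policy may call $\pi_b$ as a black box.

### 2.3 Coverage and Slater's condition

Let $\mathcal D(\psi)$ be the convex set of occupancy measures with
$$d\le\psi\mu,\qquad\sum_z d(z)/\mu(z)\le\mathcal N\psi,$$
where $0/0=0$. The second condition follows from the first when $d$ has at most $\mathcal N$ nonzero entries. As in [1], we assume the following.

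**Assumption 2.2.** The set $\mathcal D(C)$ contains an optimal safe $d^*$, and a $d^{\rm sl}$ with $\langle d^{\rm sl},u_i\rangle\ge\varphi>0$ for all $i$.

## 3 The Debiased Primal-Dual algorithm with Hand-backs (DPDH)

The inputs are a tolerance $\epsilon\in(0,1]$, a confidence level $\delta\in(0,1)$ and a deviation level $\psi\ge1$. Define
$$\iota=\Big\lceil\log_2\tfrac{16SA(I+3)\psi\tau}{\epsilon\delta}\Big\rceil,\qquad \ell=\tau\iota,\qquad(\alpha,B)=\begin{cases}(0,\infty)&\text{if }H\le\psi\ell,\\(\epsilon/\ell,\ 8\psi\ell/\epsilon)&\text{otherwise.}\end{cases}$$
Let $\tilde\gamma=\gamma(1-1/B)\ge\frac14$ and $\tilde H=1/(1-\tilde\gamma)\le\min\{H,B\}$. For a large universal integer $c_1$, set
$$k=c_1\iota,\qquad\Delta=\lceil\iota M(\epsilon,\psi)\rceil,\qquad L=4k\Delta,\qquad w=416\psi/L,\qquad T=\lceil1/w\rceil .$$

**Hand-back policies.** A *rule* $\pi$ assigns a sub-probability vector $\pi(\cdot|s)$ to each state. An *excursion* with this rule plays $a$ with probability $\pi(a|s)$ and ends immediately with the remaining probability. It also ends with probability $1/B$ after each transition.

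The hand-back policy of a list of rules repeats two phases. It runs an excursion with a uniformly chosen rule, and then it runs $\pi_b$ for $\ell$ steps. If $\alpha=0$, it instead plays fixed arbitrary actions after the first excursion and never calls $\pi_b$.

**Data.** Cut the trajectory into blocks of $2L$ steps. The *count* of a pair in a block is its number of visits in the second half of the block. Let $m(z)$ be the smallest count of $z$ among the first $k$ blocks, and discard pairs with $m(z)=0$. For each remaining pair, list its outcomes in the next $k(k+1)$ blocks.

If $\alpha>0$, add an artificial pair $o$ that represents a hand-back, with $P(\cdot|o)=\mu$ and $m(o)=\lceil\alpha/(\tilde\gamma w)\rceil$. Its list consists of $(k+1)m(o)$ later states of the trajectory, taken every $k\tau$ steps. In total, $O(k^2L)=O(\iota^4M(\epsilon,\psi))$ steps are used.

The first $m(z)$ entries of each list define empirical means $\hat P,\hat r,\hat u_i$. The other entries are reserved.

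**Primal step.** On the ordinary pairs define
$$\mathcal X=\Big\{x\ge0:\ x\le wm,\ \ \sum_z x(z)/m(z)\le\mathcal Nw,\ \ \|x\|_1\le2\Big\}.$$
An *empirical flow* is an $x\in\mathcal X$, extended by $x(o)=\alpha/\tilde\gamma\le1$, such that
$$x_{\mathcal S}\le y_x:=\beta\rho_0+\tilde\gamma\,x\hat P .$$
Here $x\hat P$ and inner products with $x$ include the pair $o$. The rule of $x$ is $\pi_x(a|s)=x(s,a)/y_x(s)$.

Put $u_0=r$, $u_{I+1}\equiv1$ and $u_{I+2}\equiv-1$. The last two will force the excursions to fill one unit of time. A *signal* is a convex combination $u_\lambda=\sum_j\lambda_ju_j$, and all signals vanish at $o$. For a rule $\pi$ and a signal $u$, define
$$Q=u+\tilde\gamma PV,\qquad V(s)=\sum_a\pi(a|s)Q(s,a).$$
Define $\hat Q,\hat V$ in the same way from $\hat u,\hat P$. All four are bounded by $\tilde H$.

> **Algorithm 1 (DPDH).** For each $v$ in a grid of $[-1,1]$ with mesh at most $\epsilon$ and $O(1/\epsilon)$ points, including $\pm1$, set $b=(v,0,\dots,0,1,-1)$ and let $\lambda^1$ be uniform. For $t=1,\dots,T$:
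>
> 1. Let $x^t$ maximize $\langle x,\hat u_{\lambda^t}\rangle$ over empirical flows. Compute $\hat V_j,\hat Q_j$ for the rule $\pi_{x^t}$ and each $u_j$.
> 2. Draw a pair $z$ with probability $x^t(z)/3$, or no pair with the remaining probability. Read the next reserved outcome $(s',\mathbf u)$ of $z$.
> 3. Set $\xi_j^t=\langle x^t,\hat u_j\rangle-b_j+3\big(\mathbf u_j+\tilde\gamma\hat V_j(s')-\hat Q_j(z)\big)$. Omit the last term if no pair was drawn.
> 4. Update $\lambda_j^{t+1}\propto\lambda_j^t\exp(-\eta\xi_j^t)$, where $\eta=\epsilon/(9\tilde H)$.
>
> Accept $v$ if $\min_j\frac1T\sum_t\xi_j^t\ge-c_2\epsilon$, for a large universal constant $c_2$. Output the hand-back policy $\bar\pi$ of $(\pi_{x^t})_{t\le T}$ for the largest accepted $v$.

Each $v$ reuses the same reserved lists. The algorithm abstains if a list runs out or no $v$ is accepted. Step 1 consists of a linear program and $I+3$ linear systems, so the running time is polynomial in $N,S,A,I$.

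## 4 The sample complexity of DPDH

### 4.1 Main results

**Theorem 4.1.** Under Assumptions 2.1 and 2.2, for every $\gamma\in[\frac12,1]$ and $\epsilon\in(0,1]$, a trajectory of length $\tilde O(M(\varphi\epsilon,C))$ suffices to output a policy such that, with probability at least $1-\delta$,
$$J(\bar\pi)\ge J^*-\epsilon\qquad\text{and}\qquad J_i^u(\bar\pi)\ge0\quad\text{for all }i\in[I].$$
The hidden logarithmic factor does not depend on $H$.

This follows from a statement that needs no Slater condition.

**Theorem 4.2.** There is a universal constant $c_0\ge1$ with the following property. Under Assumption 2.1, if $N\ge c_0\iota^4M(\epsilon,\psi)$, then with probability at least $1-\delta$:

1. Any policy returned by DPDH satisfies $J_i^u(\bar\pi)\ge-c_0\epsilon$ for all $i$.
2. If $\mathcal D(\psi)$ contains a safe $d$, then a policy is returned and $J(\bar\pi)\ge\langle d,r\rangle-c_0\epsilon$.

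If $C$ is unknown, take the largest $\psi$ that the sample size permits. This gives $\psi\ge C$ whenever the data suffice for $C$.

For comparison, the middle term of (2) disappears without constraints.

**Proposition 4.3.** If $I=0$, then $\tilde O(SC\min\{H,C\tau\}/\epsilon^2+SC\tau/\epsilon)$ samples suffice.

### 4.2 The analysis of DPDH

Let $\kappa=\epsilon^2/\min\{H,\psi\ell\}$. For $c_1\ge832$, the definitions give $w\le1$ and
$$\max\Big\{\frac{\mathcal N\psi}{\Delta},\,w\mathcal N\iota\Big\}\le\kappa\le\epsilon^2,\qquad\frac{S\psi\tau}{\Delta}\le\epsilon,\qquad\kappa\tilde H\le8\epsilon,\qquad T\ge\frac{\iota\tilde H}{\epsilon^2}.\tag{4}$$

The first step removes the Markov dependence. The states that are hard to reach may have mass of order $S\tau/\Delta$, but they can be cut off along a boundary with flux only $S/\Delta$. For this reason the dependence costs only the last term of (2).

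**Proposition 4.4.** Given the first $k$ blocks, the lists can be coupled with independent i.i.d. lists. With probability at least $1-\delta/3$, the following hold.

1. Each list has at least $(k+1)m(z)$ entries, and these agree with the i.i.d. list.
2. $wm\le832\psi\mu$ on the ordinary pairs.
3. For each $d\in\mathcal D(\psi)$ there is a $d^\circ$ with $2d^\circ\in\mathcal X$ and $\|d-d^\circ\|_1\le3\epsilon$. Moreover, $\nu^\circ:=d^\circ_{\mathcal S}-\tilde\gamma\,d^\circ P$ is within $\ell_1$ distance $4\kappa$ of a vector lying between $0$ and $\beta\rho_0+\alpha\mu/8$.

The next two lemmas hold on this event and the event of Lemma B.1. The *true flow* $d_x$ of an empirical flow $x$ is the solution of
$$d_x(s,a)=\pi_x(a|s)\,(\beta\rho_0+\alpha\mu+\tilde\gamma\,d_xP)(s).$$
The conditional mean of $\xi_j^t$ is $\Phi(x^t,u_j)-b_j$, where
$$\Phi(x,u)=\langle x,u\rangle+\tilde\gamma\langle x,(P-\hat P)\hat V\rangle .$$

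**Lemma 4.5 (bias).** For every empirical flow $x$ and signal $u$, we have $|\langle d_x,u\rangle-\Phi(x,u)|\lesssim\kappa\tilde H\lesssim\epsilon$. The conditional second moment of each $\xi_j^t$ is $O(\tilde H)$.

Without the correction in Step 3, the uniform error bound would be $\sqrt{\kappa\tilde H}$, which can be of order $\sqrt\epsilon$. Reducing that bound to $\epsilon$ would multiply the cubic term by $\mathcal N$.

**Lemma 4.6 (best response).** If $x$ maximizes $\langle x,\hat u\rangle$ over empirical flows, then $\Phi(x,u)\ge\langle d,u\rangle-O(\epsilon)$ for all $d\in\mathcal D(\psi)$.

The last lemma connects flows to the deployed policy.

**Lemma 4.7 (execution).** Let $\bar d=\frac1T\sum_td_{x^t}$. Then $\|d^{\bar\pi}-\bar d\|_1\le\big|1-\|\bar d\|_1\big|+10\epsilon$.

The proofs are in Appendices A–E.

## 5 Lower bound of sample complexity

**Theorem 5.1.** There is a universal $c>0$ with the following property. Let
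$$S,A,C,\tau\ge\frac1c,\qquad I\ge2,\qquad\varphi\le\frac12,\qquad\varphi\epsilon\le\frac c{\log A},\qquad2\le H\le\frac{cC\tau}{\varphi\epsilon}.$$
Suppose an algorithm returns a safe $\epsilon$-optimal policy with probability at least $1-c$ on every instance satisfying Assumptions 2.1 and 2.2. Then
$$N\ge c\,M(\varphi\epsilon,C)/\log A .$$
This holds even if the algorithm knows $r,u,\pi_b$ and outputs a history-dependent policy.

Taking $H=cC\tau/(\varphi\epsilon)$ and comparing with Theorem 4.1 proves (3).

The source of the cubic term is as follows. Returning to a good region through the behavior policy can take $C\tau$ steps, so an $\epsilon$-optimal policy can afford it only once per $C\tau/\epsilon$ steps. Now let two regions trade reward for utility, and let one leak into the other on this time scale. The leak is too expensive to correct during deployment, so its rate must be estimated to relative accuracy $\epsilon$. This takes $C\tau/\epsilon^3$ observations of a region that holds a $1/C$ fraction of the data.

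**Theorem 5.2.** Let $C,\tau\ge1/c$, $\epsilon\le c$ and $H=cC\tau/\epsilon$. There are two four-state CMDPs with one constraint that satisfy Assumptions 2.1 and 2.2 with $\varphi=\frac18$ and have the following property. Finding an $\epsilon$-optimal policy with violation at most $\epsilon$, with probability $\frac34$ on each, requires $N\gtrsim C^2\tau/\epsilon^3$.

Both theorems are proved in Appendix F.

## 6 Access to the behavior policy and remaining questions

DPDH does not call $\pi_b$ when $H\le C\tau$. For general $H$, Theorem 4.1 fails without such calls.

**Proposition 6.1.** Let $A\ge H\ge64$ and $\epsilon\le1/64$. Suppose neither the learner nor its output has access to $\pi_b$. Then finding an $\epsilon$-optimal policy with probability $0.9$ requires $N\gtrsim H/\epsilon$, even with two states, $C=\tau=1$ and no constraints.

We do not claim optimality at each individual horizon above $C\tau/(\varphi\epsilon)$. For very long horizons, a history-dependent policy can collect its own data during deployment. We also leave open whether (2) can be attained by a stationary policy or by a model-free algorithm.

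## A Proof of Proposition 4.4

We use two standard facts [18]. Any two rows of $P_b^t$ are within total variation $2^{-\lfloor t/\tau\rfloor}$ of each other and of $\mu$. The mean return time to $s$ is $1/\mu(s)$ (Kac's formula).

**A cut with small flux.** Let $\mathsf t_s\ge0$ be the hitting time of $s$. Put $h(s)=\max_y\mathbb E_y\mathsf t_s$ and $\phi_s(y)=\mu(s)\mathbb E_y\mathsf t_s$. Kac's formula gives
$$P_b\phi_s-\phi_s=\mathbf 1_s-\mu(s).\tag{5}$$
Since $\phi_s(s)=0$, summing (5) yields $\phi_s(y)=\sum_{t\ge0}(P_b^t(s,s)-P_b^t(y,s))\le2\tau$. Hence $h(s)\le2\tau/\mu(s)$.

The triangle inequality $h(s)\le h(y)+\mathbb E_y\mathsf t_s$ and Kac's formula give
$$\sum_{s,y}\mu(s)P_b(s,y)\,(h(s)-h(y))_+\le S .$$
The left side is the integral over $\theta$ of the stationary flux from $\{h>\theta\}$ to $\{h\le\theta\}$. So for some $\theta\in[\Delta,2\Delta]$, the flux into $\mathcal G=\{h\le\theta\}$ is at most $S/\Delta$. By stationarity the outgoing flux is the same. Also $\mu(\mathcal G^c)\le2S\tau/\Delta$. Define
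$$\mathcal K=\{(s,a):s\in\mathcal G,\ \mu(s,a)\ge1/\Delta\}.$$

**Lower bound on $m$.** Let $n$ be the number of visits to $z\in\mathcal K$ in a window of $4\Delta$ steps. From any starting state, (5) gives $2\Delta\mu(z)\le\mathbb En\le6\Delta\mu(z)$. By the Markov property,
$$\mathbb En^2\le(1+12\Delta\mu(z))\,\mathbb En\le6.5(\mathbb En)^2 .$$
The Paley–Zygmund inequality gives $n\ge\Delta\mu(z)$ with probability at least $1/26$. A half block contains $k$ windows, so its count is at least $L\mu(z)/208$ except with probability $e^{-k/208}$. After a union bound, $wm\ge2\psi\mu$ on $\mathcal K$.

**Proof of (1) and (2).** Let $q(z)$ be a median of the count of $z$ under stationarity. Markov's inequality gives $q(z)\le2L\mu(z)$. Since $L\ge4\tau$, each block has, given the past, probability at least $7/16$ of a count at most $q(z)$. The same holds for a count at least $q(z)$.

So, except with probability $(k+2)(9/16)^k$, we have $m(z)\le q(z)$, and each of the next $k+1$ groups of $k$ blocks has at least $q(z)$ visits. This gives (2) and the list lengths.

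These later blocks can be generated by reading outcomes from independent i.i.d. lists, one per pair. Each entry of the list of $o$ can be coupled to an independent draw from $\mu$ with failure probability $2^{-k}$. For large $c_1$, all failure probabilities above sum to at most $\delta/3$.

**Proof of (3).** Let $d^\circ=d\mathbf 1_{\mathcal K}$. Then $2d^\circ\in\mathcal X$, because $wm\ge2\psi\mu$ on $\mathcal K$. The pairs with $\mu(z)<1/\Delta$ have $d$-mass at most $\mathcal N\psi/\Delta\le\kappa$. Hence $\|d-d^\circ\|_1\le\psi\mu(\mathcal G^c)+\kappa\le3\epsilon$.

The vector $\nu=d_{\mathcal S}-\tilde\gamma\,dP=\beta\rho_0+\gamma\,dP/B$ lies between $0$ and $\beta\rho_0+\alpha\mu/8$, since $\gamma\,dP\le d_{\mathcal S}\le\psi\mu$. The vector $\nu^\circ$ differs from $\nu\mathbf 1_{\mathcal G}$ for two reasons. The flow of $d$ across the cut contributes at most $2\psi S/\Delta\le2\kappa$. The removed rare pairs contribute at most $2\kappa$. ∎

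From now on we condition on the first $k$ blocks and work with the i.i.d. lists.

## B A uniform Bernstein inequality

For functions $f,g$ on pairs and $V$ on states, let
$$\sigma_x^2(f,V,g)=\sum_zx(z)f(z)^2\sum_{s'}P(s'|z)\big(V(s')-g(z)\big)^2 .$$
Define $\hat\sigma_x^2$ in the same way with $\hat P$.

**Lemma B.1.** With probability at least $1-\delta/3$, the following hold for all $x\in\mathcal X$ extended by any $x(o)\in[0,\alpha/\tilde\gamma]$, all signals $u$, all $K>0$, and all $|f|\le1$ and $|V|,|g|\le K$:

(a) $|\langle x,f(P-\hat P)V\rangle|\lesssim\sqrt{\kappa\min\{\sigma_x^2,\hat\sigma_x^2\}}+\kappa K$;

(b) $\sigma_x^2\lesssim\hat\sigma_x^2+\kappa K^2$;

(c) $|\langle x,f(u-\hat u)\rangle|\lesssim\sqrt{\kappa\langle x,f^2\rangle}+\kappa$.

*Proof.* By scaling, take $K=1$. Fix a set $E$ of at most $\mathcal N+1$ pairs, and a function $G$ of a pair and its outcome with $|G|\le1$. Write $PG$ and $\hat PG$ for its true and empirical means at each pair. Since $e^y\le1+y+y^2$ on $[-1,1]$, Markov's inequality gives, with probability at least $1-\delta'$,
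$$\sum_{z\in E}m(z)\big[(\hat P-P)G-PG^2\big](z)\le\log(1/\delta').$$

We use three kinds of $G$: $\frac12f(V-g)$, $-\frac18f^2(V-g)^2$, and $f\mathbf u_j$. On $E$ they have $O(\mathcal N)$ bounded parameters, because $S\le\mathcal N$. Since $\sum_zm(z)\le2L$, rounding the parameters to a grid of mesh $1/L$ changes the left side by $O(1)$. A union bound over $E$, $j$ and the grid bounds the left side by $O(\mathcal N\iota)$ in all cases.

The vector $x/(wm)$ has entries in $[0,1]$ and sum at most $\mathcal N+1$. It is therefore a convex combination of indicators of such sets $E$. By (4),
$$\langle x,(\hat P-P)G\rangle\le\langle x,PG^2\rangle+O(\kappa).$$
The second kind of $G$ satisfies $G^2\le|G|/2$, which gives (b). For the other two, replace $f$ by $\pm\theta f$ and optimize over $\theta\in(0,1]$. This gives (a) with $\sigma_x^2$, and (c) for each $u_j$. Part (b) and convexity in $u$ complete the proof. ∎

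Taking $f=1$ and $g=0$ in (a) shows that, for $0\le F\le\tilde H$,
$$\langle x,PF\rangle\le2\langle x,\hat PF\rangle+O(\epsilon),\qquad\langle x,\hat PF\rangle\le2\langle x,PF\rangle+O(\epsilon).\tag{6}$$

## C Proof of Lemma 4.5

The argument uses only the relation $x(s,a)=y_x(s)\pi(a|s)$. It remains valid if $\rho_0$ is replaced by $0$.

**An exact identity.** We have $\sum_{z\ne o}x(z)Q(z)=y_xV$ and $x(o)Q(o)=\alpha\mu V$. Substituting $Q=u+\tilde\gamma PV$ gives
$$\langle d_x,u\rangle=(\beta\rho_0+\alpha\mu)V=\langle x,u\rangle+\tilde\gamma\langle x,(P-\hat P)V\rangle .\tag{7}$$
So the bias equals $\tilde\gamma\langle x,(P-\hat P)(V-\hat V)\rangle$.

**A balance inequality.** Add a cemetery state $\dagger$ where all value functions vanish. Let $\hat{\mathbb E}$ denote integration of $(z,s')$ against the measure $x(z)\big(\tilde\gamma\hat P(s'|z)+\tilde H^{-1}\mathbf 1\{s'=\dagger\}\big)$.

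Let $\Psi\ge0$ be convex with $\Psi(0)=0$, and let $F(s)=\sum_a\pi(a|s)G(s,a)$, where $G$ may be vector valued. Jensen's inequality gives $y_x(s)\Psi(F(s))\le\sum_ax(s,a)\Psi(G(s,a))$. Summing over $s$ and using $y_x\ge\tilde\gamma\,x\hat P$ gives
$$\hat{\mathbb E}\big[\Psi(F(s'))-\Psi(G(z))\big]\le0.\tag{8}$$

**The second moment.** Taking $\Psi$ to be the square yields
$$\tilde\gamma\,\hat\sigma_x^2(1,\hat V,\hat Q)\le\hat{\mathbb E}\big(\hat V(s')-\hat Q(z)\big)^2\le2\langle x,\hat Q\hat u\rangle\le4\tilde H.\tag{9}$$
By Lemma B.1(b) and (4), $\sigma_x^2(1,\hat V,\hat Q)\lesssim\tilde H$. The conditional second moment of $\xi_j^t$ is $O(1+\sigma_x^2(1,\hat V_j,\hat Q_j))$, which is $O(\tilde H)$.

**The bias.** Put
$$X=\frac{V-\hat V}{\tilde H},\qquad Y=\frac{\hat V}{\tilde H},\qquad p=\frac{Q-\hat Q}{\tilde H},\qquad q=\frac{\hat Q}{\tilde H},$$
and let $\delta_1=X(s')-p(z)$ and $\delta_2=Y(s')-q(z)$. Take $\Psi(p,q)=p^2(11+q^2)$ on $\mathbb R\times[-1,1]$. Direct expansion gives
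$$\begin{aligned}\Psi(X,Y)-\Psi(p,q)-\Psi_p\delta_1-\Psi_q\delta_2&=11\delta_1^2+2pq\,\delta_1\delta_2+(Y\delta_1+p\delta_2)^2\\&\ge11\delta_1^2-4|\delta_1||p\delta_2|+p^2\delta_2^2\\&\ge3\delta_1^2+\tfrac12p^2\delta_2^2 .\end{aligned}$$
In particular $\Psi$ is convex. Given $z$, the means of $\delta_1$ and $\delta_2$ under $\hat{\mathbb E}$ are $-e$ and $-\hat u/\tilde H$, where
$$e=(u-\hat u)/\tilde H+\tilde\gamma(P-\hat P)(X+Y).$$
We have $|\Psi_q|\le2p^2$, and the cemetery alone gives $\langle x,p^2\rangle/\tilde H\le\hat{\mathbb E}\delta_1^2$. Therefore (8) implies
$$\mathcal E:=\hat{\mathbb E}\big[\delta_1^2+\tfrac12p^2\delta_2^2\big]\le\langle x,\Psi_p\,e\rangle .$$

Let $f=\Psi_p/48$, so that $|f|\le|p|/2\le1$. Each of $\hat\sigma_x^2(f,X,p)$, $\hat\sigma_x^2(f,Y,q)$ and $\langle x,f^2\rangle/\tilde H$ is $O(\mathcal E)$. Applying Lemma B.1 to the three parts of $e$ gives $\mathcal E\lesssim\sqrt{\kappa\mathcal E}+\kappa$. Hence $\mathcal E\lesssim\kappa$.

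Finally, $\hat\sigma_x^2(1,X,p)\lesssim\mathcal E$, so Lemma B.1(a) gives $|\langle x,(P-\hat P)X\rangle|\lesssim\kappa$. Multiplying by $\tilde H$ proves the bias bound. ∎

## D Proof of Lemma 4.6

**Duality.** Let $\hat\mu=\hat P(\cdot|o)$. Terms containing it are absent if $\alpha=0$. For $W\ge0$, define $R(s,a)=\hat u(s,a)+\tilde\gamma\hat PW(s,a)-W(s)$ on the ordinary pairs. LP duality gives
$$\langle x,\hat u\rangle=\min_{W\ge0}\ \{\beta\rho_0W+\Gamma(W)\},\qquad\Gamma(W):=\alpha\hat\mu W+\max_{x'\in\mathcal X}\langle x',R\rangle\ge0 .$$
The set $\mathcal X$ is closed under decreasing coordinates, so $R$ can be replaced by $R_+$ in the maximum. Replacing $W$ by $\min\{W,\tilde H\}$ does not increase $R_+$, because $1+\tilde\gamma\tilde H=\tilde H$. Fix a minimizer $W\le\tilde H$ and write $\Gamma=\Gamma(W)$.

By complementary slackness, $R\ge0$ on the support of $x$, and $W(s)=0$ whenever $x_{\mathcal S}(s)<y_x(s)$. Hence
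$$W(s)\le\sum_a\pi_x(a|s)(\hat u+\tilde\gamma\hat PW)(s,a)\qquad\text{whenever }y_x(s)>0 .$$
The set $\{y_x>0\}$ is closed under the empirical dynamics of $\pi_x$. So $\hat V\ge W$ on this set, and $\hat V=0$ elsewhere. It follows that $\hat V\ge0$ everywhere and $\hat Q\ge0$ on the support of $x$.

Since $\langle x,\hat u\rangle=(\beta\rho_0+\alpha\hat\mu)\hat V$, we also get $\alpha\hat\mu\hat V\le\Gamma$. Applying (6) to a vector supported on $o$ gives
$$\max\{\alpha\mu W,\ \alpha\mu\hat V\}\le2\Gamma+O(\epsilon).\tag{10}$$
Put $\Sigma=\tilde H$ if $\alpha=0$, and $\Sigma=B(\Gamma+\epsilon)$ otherwise. In both cases $\kappa\Sigma\lesssim\epsilon(\Gamma+\epsilon)$. If $\alpha>0$, then $\psi=\alpha B/8$, so (10) shows that $\psi\mu W$ and $\psi\mu\hat V$ are $O(\Sigma)$.

**The learned flow.** By (9) and $\hat Q\ge0$, we have $\hat\sigma_x^2(1,\hat V,\hat Q)\lesssim y_x\hat V\le2\tilde H$. Proposition 4.4(2), the identity $\mu P=\mu$ and (6) also give
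$$y_x\hat V\le1+\langle x,\hat P\hat V\rangle\lesssim1+\psi\mu\hat V.\tag{11}$$
In both cases $\hat\sigma_x^2(1,\hat V,\hat Q)\lesssim\Sigma$. Lemma B.1 now yields
$$\Phi(x,u)\ge\beta\rho_0W+\Gamma-O\big(\sqrt{\epsilon(\Gamma+\epsilon)}\big).\tag{12}$$

**The comparator.** Take $d^\circ$ and $\nu^\circ$ from Proposition 4.4(3). Let $\Lambda=\langle d^\circ,R_-\rangle\ge0$ and $\sigma^2=\sigma_{d^\circ}^2(1,W,W)$, where the last $W$ is evaluated at the current state. Expanding the square and adding the cemetery term gives
$$\tilde\gamma\sigma^2\le-\nu^\circ(W^2)+2\langle d^\circ,W(W-\tilde\gamma PW)\rangle .$$
The first term is at most $4\kappa\tilde H^2$. In the second, substitute
$$W-\tilde\gamma PW=\hat u-R-\tilde\gamma(P-\hat P)W,\tag{13}$$
use $\langle d^\circ,W\rangle\lesssim\Sigma$, and apply Lemma B.1(a) with $f=W/\tilde H$. We obtain
$$\sigma^2\lesssim\kappa\tilde H^2+\Sigma+\tilde H\Lambda+\tilde H\sqrt{\kappa\sigma^2}.$$
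Therefore $\kappa\sigma^2\lesssim\epsilon(\Gamma+\Lambda+\epsilon)$.

Since $2d^\circ\in\mathcal X$, we have $\langle d^\circ,R_+\rangle\le\Gamma/2$. By (10), $\nu^\circ W\le\beta\rho_0W+\Gamma/4+O(\epsilon)$. Integrating (13) against $d^\circ$ gives
$$\langle d^\circ,\hat u\rangle\le\beta\rho_0W+\tfrac34\Gamma-\Lambda+O\big(\sqrt{\epsilon(\Gamma+\Lambda+\epsilon)}\big).$$
The left side is within $O(\epsilon)$ of $\langle d,u\rangle$. Subtracting from (12) and using the AM–GM inequality,
$$\Phi(x,u)-\langle d,u\rangle\ge\tfrac14\Gamma+\Lambda-O\big(\sqrt{\epsilon(\Gamma+\Lambda+\epsilon)}\big)\ge-O(\epsilon).\qquad∎$$

## E Proofs of the main upper bounds

### E.1 Proof of Lemma 4.7

If $\alpha=0$, then $\bar d$ is the occupancy of the first excursion. So $d^{\bar\pi}\ge\bar d$, and the claim follows.

Let $\alpha>0$ and $\gamma<1$. Then $H>\ell$, so $\gamma^\ell\ge\frac14$. Let $G(s,\cdot)$ be the expected discounted visit counts of an excursion started at $s$ with a random rule. Its row sums are at most $B$, and $\bar d=(\beta\rho_0+\alpha\mu)G$.

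Let $T_1,T_2,\dots$ be the starting times of the excursions after the first, and define $\theta$ by $\theta\alpha=\beta\,\mathbb E\sum_i\gamma^{T_i}$. Each of these excursions follows $\ell$ steps of $\pi_b$. Hence
$$d^{\bar\pi}=\beta\rho_0G+\theta(\alpha\mu'G+e),\tag{14}$$
where $\mu'$ is a distribution with $\|\mu'-\mu\|_1\le2\cdot2^{-\iota}$. The vector $e\ge0$ accounts for the hand-backs and has mass $\alpha\sum_{j=1}^\ell\gamma^{-j}\le4\epsilon$. Also $\|\alpha(\mu'-\mu)G\|_1\le16\psi2^{-\iota}\le\epsilon$.

Let $d'$ be the right side of (14) with $\theta=1$. Then $\|d'-\bar d\|_1\le5\epsilon$. All entries of $d^{\bar\pi}-d'$ have the same sign, so $\|d^{\bar\pi}-d'\|_1=|1-\|d'\|_1|$. The claim follows.

For $\gamma=1$, the policy and the environment form a finite Markov chain. Its long-run frequencies exist and are the limits of its discounted occupancies. Keep the policy fixed and let $\gamma\uparrow1$ in the inequality just proved. ∎

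### E.2 Proof of Theorem 4.2

In each round, $z$ is drawn with probability at most $wm(z)/3$, and $T\le2/w$. By the Chernoff bound, it is drawn more than $km(z)$ times with probability at most $2^{-k}$.

We have $|\xi_j^t|\le9\tilde H=1/\eta$. The standard potential argument for exponential weights gives, for every $j$,
$$\bar\xi_j:=\frac1T\sum_t\xi_j^t\ \ge\ \frac1T\sum_t\langle\lambda^t,\xi^t\rangle-\frac{\log(I+3)}{\eta T}-\frac\eta T\sum_t\langle\lambda^t,(\xi^t)^2\rangle .\tag{15}$$

Freedman's inequality [19] states that a martingale with increments at most $K$ and predictable variation at most $\sigma^2$ ever exceeds $y$ with probability at most $\exp(-y^2/(2\sigma^2+2Ky))$. Together with Lemma 4.5 and (4), it gives two estimates:

- The averages of $\xi_j^t$ and of $\langle\lambda^t,\xi^t\rangle$ are within $O(\epsilon)$ of the averages of their conditional means.
- The last term of (15) is $O(\eta(\tilde H+\tilde H^2\iota/T))=O(\epsilon)$.

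These estimates and the bound on the draws hold for all $v,j,z$ with probability at least $1-\delta/3$. By Lemma 4.5,
$$|\bar\xi_j-(\langle\bar d,u_j\rangle-b_j)|\lesssim\epsilon .$$
For an accepted $v$, the indices $I+1$ and $I+2$ give $|1-\|\bar d\|_1|\lesssim\epsilon$. Lemma 4.7 then gives $J(\bar\pi)\ge v-O(\epsilon)$ and $J_i^u(\bar\pi)\ge-O(\epsilon)$. This proves part 1.

For part 2, let $v$ be the largest grid point not exceeding $\langle d,r\rangle$. Then $\langle d,u_j\rangle\ge b_j$ for all $j$. Since $\Phi$ is linear in $u$, Lemma 4.6 shows that each $\langle\lambda^t,\xi^t\rangle$ has conditional mean at least $-O(\epsilon)$. By (15), $v$ is accepted when $c_2$ is large enough. ∎

### E.3 Proof of Theorem 4.1

Apply Theorem 4.2 with $\psi=C$, tolerance $\varphi\epsilon/(8c_0)$ and utilities $(u_i-\varphi\epsilon/4)/2$. The measure $(1-\epsilon/4)d^*+(\epsilon/4)d^{\rm sl}$ lies in $\mathcal D(C)$ and is safe for these utilities. Its reward is at least $J^*-\epsilon/2$. Both conclusions follow. ∎

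### E.4 Proof of Proposition 4.3

Take $\psi=C$. If $\alpha=0$, Theorem 4.2 already gives the claim. Otherwise drop the middle term of $M$. It was needed only for the bound on $T$ in (4), and we now use no dual iterations.

For each grid point $v$, solve the linear program of Step 1 with the signal $u^v=(r-v)/2$. Call the resulting flow, rule and values $x_v,\pi_v,V_v,\hat V_v$, and put $a_v=\alpha\hat\mu\hat V_v\ge0$.

Apply Appendix C to the part of $x_v$ generated by $o$ alone. By (6) and (11), its empirical variance is $O(B(a_v+\epsilon))$. Lemma B.1 gives, for a universal $c_3$,
$$|\alpha\mu V_v-a_v|\le a_v/2+c_3\epsilon .$$
Let $v'$ be the smallest grid point with $a_{v'}<(2c_3+10)\epsilon$. It exists because $a_1=0$. Let $v$ be its predecessor, or $v=-1$ if $v'=-1$. Use $\pi_{v'}$ for the first excursion and $\pi_v$ for all later ones.

Integrate $u^v$ against the corresponding decomposition (14). The part multiplied by $\theta$ is nonnegative, because either $\alpha\mu V_v\ge5\epsilon$ or $u^v\ge0$. Using $u^v\ge u^{v'}$ and Lemmas 4.5 and 4.6,
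$$\frac{J(\bar\pi)-v}2\ge\beta\rho_0V_{v'}=\langle d_{x_{v'}},u^{v'}\rangle-\alpha\mu V_{v'}\ge\frac{J^*-v'}2-O(\epsilon).$$
Rescaling $\epsilon$ finishes the proof. ∎

## F Proofs for Sections 5 and 6

Unlisted actions duplicate listed ones. In F.2–F.4 the training trajectory starts at a hub state $0$. We write $\mathsf T$ for an independent time with $\mathbb P(\mathsf T=t)=\beta\gamma^t$. During deployment, $(s_{\mathsf T},a_{\mathsf T})$ has law $d^\pi$.

### F.1 Reduction to a max-min problem

A *base instance* has two known functions $g_1,g_2$ with values in $[-1,1]$ and $\max_\pi\min_i\langle d^\pi,g_i\rangle=0$. Call $\pi$ *$\epsilon$-good* if $\min_i\langle d^\pi,g_i\rangle\ge-\epsilon$. Suppose some maximizer has $d\le(C/2)\mu$ and support size at most $\mathcal N$.

Attach to each action a bit $\zeta$ that does not affect transitions and that $\pi_b$ draws uniformly. Define
$$r=\zeta,\qquad u_i=g_i/2+\varphi(1-2\zeta).$$
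Safety means $\langle d^\pi,g_i\rangle\ge2\varphi(2J(\pi)-1)$ for both $i$. So $J^*=\frac12$, attained by the maximizer with a uniform bit. With the bit set to $0$, the maximizer has margin $\varphi$. Both occupancies lie in $\mathcal D(C)$. Any safe $\epsilon$-optimal policy is $4\varphi\epsilon$-good.

Rename $4\varphi\epsilon$ as $\epsilon$ and $C/2$ as $C$. To prove Theorem 5.1, it suffices to obtain each term of (2), up to a factor $\log A$, as a lower bound for finding an $\epsilon$-good policy. We may assume that $\epsilon\log A$ and $\epsilon H/(C\tau)$ are below any fixed constant.

### F.2 The second term, and Theorem 5.2

Assume $H\ge C\tau$, since otherwise the first term dominates. Let $q=2/\tau$, $p=16q/C$ and $\omega=100\epsilon$.

**States and transitions.** The states are $0,1,\mathsf L,\mathsf R$, and $\rho_0=\delta_1$.

- The hub moves to $1$ with probability $p$ and otherwise stays.
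- At every other state, an action $e$ leads to the hub.
- At $1$, the actions *left* and *right* lead to $\mathsf L$ and $\mathsf R$.
- At $\mathsf R$, the action *stay* remains there.
- At $\mathsf L$, *stay* leaks to $\mathsf R$ with probability $\theta$ and otherwise remains there.

The two instances have $\theta_-=\beta$ and $\theta_+=\beta(1+\omega)$. Set $g_1=\mathbf 1_{\mathsf L}-\gamma/4$ and $g_2=\mathbf 1_{\mathsf R}-3\gamma/4$.

Every policy has $d(\mathsf L)+d(\mathsf R)\le\gamma$. Going left and staying gives $d(\mathsf L)=\gamma\beta/(\beta+\gamma\theta)\ge\gamma/3$. So a suitable initial randomization attains the max-min value $0$.

**Behavior policy.** Off the hub, it plays $e$ with probability $q$ and otherwise chooses uniformly among the other listed actions. The indicator of the hub is a two-state chain with $\mu(0)=q/(p+q)\ge0.9$. The distance to $\mu$ at time $\tau$ is at most $0.1+e^{-2}<\frac14$.

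Both *left* and *right* have $\mu$-mass at least $p/3\ge\beta$. Since $\theta\le q$, both *stay* pairs have mass at least $(1-q)p/(6q)\ge2/C$. So the maximizer satisfies $d\le C\mu$.

**No policy is good in both instances.** Suppose $\pi$ is. In both instances, $|d^\pi(\mathsf L)-\gamma/4|\le\epsilon$ and $d^\pi(0)\le2\epsilon$. Let $F$ be the event that the hub is visited by time $\mathsf T$. By memorylessness, $d^\pi(0)\ge\mathbb P(F)/(1+pH)$. Hence
$$\mathbb P_\pm(F)\le2\epsilon(1+pH)\le10^{-5}.$$

Realize the deployment using $\mathsf T$, the policy's randomness, the hub's coins, and Bernoulli$(\theta)$ leak coins $\chi_1,\dots,\chi_{\mathsf T}$. The leak coins are drawn whether or not they are used. On this space,
$$\int\big(\sqrt{d\mathbb P_+}-\sqrt{d\mathbb P_-}\big)^2\le\mathrm{KL}(\mathbb P_+\|\mathbb P_-)\le\mathbb E\mathsf T\cdot\frac{(\beta\omega)^2}{\beta\gamma}=\omega^2 .$$
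Let $E=\{s_{\mathsf T}=\mathsf L\}$. Let $E_0$ be the event that $\mathsf T\ge1$, the first action is *left*, and $\chi_1=\dots=\chi_{\mathsf T-1}=0$. These events agree outside $F$, so $\mathbb P_+(E_0)\ge0.1$.

The probability of $E_0$ depends on $\theta$ only through the factor $1/(\beta+\gamma\theta)$. Therefore $\mathbb P_-(E_0)-\mathbb P_+(E_0)\ge\omega/30$. By Cauchy–Schwarz,
$$\int_F|d\mathbb P_+-d\mathbb P_-|\le\omega\sqrt{2(\mathbb P_+(F)+\mathbb P_-(F))}\le0.007\,\omega .$$
Thus $\mathbb P_-(E)-\mathbb P_+(E)\ge\omega/40>2\epsilon$, a contradiction.

**Testing.** A successful algorithm therefore distinguishes the two instances. At each time, the training trajectory is off the hub with probability at most $16/C$. The KL divergence between its two laws is at most $32N\beta\omega^2/C$. Pinsker's inequality gives $N\gtrsim CH/\epsilon^2$.

For Theorem 5.2, use these instances directly, with $r=\mathbf 1_{\mathsf L}$ and the single utility $g_2$. Then $J^*=\gamma/4$. The policy that goes right and stays is covered and has margin $\gamma/4\ge\frac18$. An $\epsilon$-optimal policy with violation at most $\epsilon$ is $\epsilon$-good. ∎

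### F.3 The first term

Let $n=S-1$ and $K=\min\{\lfloor(A-2)/4\rfloor,\lfloor\mathcal N/S\rfloor\}$, so that $\mathcal N\lesssim nK<\mathcal N$. Put
$$p=\max\{\beta/2,\ 64/(C\tau)\},\qquad q=\max\{2p,\ 4/\tau\},\qquad\omega=800\epsilon .$$

**States and transitions.** There is a hub and $n$ outer states, and $\rho_0$ is uniform on the outer states. The hub moves to a uniform outer state with probability $p$ and otherwise stays. An outer state either exits to the hub or moves to a uniform outer state.

Each outer state has an action $e$ with exit probability $q$, and $K$ pairs of arms. In each pair, a hidden sign determines which arm is *good*, with exit probability $p$. The other arm is *bad*, with exit probability $p(1+\omega)$. Let $g_1=g_2=\mathbf 1_{\rm outer}-J_0$, where $J_0\ge\frac12$ is the outer occupancy of a policy that plays only good arms.

**Behavior policy.** It plays a uniform arm with probability $3q/(Cp)\le\frac12$, and $e$ otherwise. Its exit probability lies in $[q/2,q]$. So it mixes within $\tau$ steps, $\mu(0)\ge\frac12$, and the arms have total $\mu$-mass in $[2/C,6/C]$. The policy that is uniform on the good arms has $d\le C\mu$ and support size $nK+1$.

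**Good policies identify arms.** The optimal unnormalized values of an outer state and of the hub differ by $1/(\beta+2\gamma p)\ge1/(4p)$. So $e$ and all bad arms have action gap at least $\omega/8$. The loss of a policy is the $d^\pi$-average of its action gaps. An $\epsilon$-good policy therefore puts occupancy at most $0.01$ on these actions, and at least $0.48$ on good arms.

Draw the signs uniformly, train, and deploy until time $\mathsf T$. If the algorithm succeeds with probability $0.99$, then $a_{\mathsf T}$ is a good arm with probability at least $0.47$, and a bad arm with probability at most $0.02$.

Given all observations, the signs are independent. Call an outer state *resolved* if one of its signs has posterior log-odds outside $[-1,1]$. At an unresolved state, an arm is at most $2.72$ times as likely to be good as bad. So $s_{\mathsf T}$ is resolved with probability greater than $0.4$. Its index is uniform and independent of the log-odds. Hence the expected fraction of resolved states exceeds $0.4$.

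**Few states are resolved.** With probability at least $0.8$, training contains at most $60N/C$ arm pulls and $\mathsf T\le10H$. Training pulls are assigned independently and uniformly to the $nK$ pairs. So, outside a further event of probability $1/(20K)$, a given pair is pulled at most
$$m_0=O\big(N/(CnK)+\log(2K)+H\big)$$
times in training and deployment together.

Each pull changes the log-odds by at most $\omega$. The change has conditional mean and second moment $O(p\omega^2)$. Suppose $m_0p\omega^2+\omega\le c'/\log A$ for a small constant $c'$. By Freedman's inequality, the log-odds then leave $[-1,1]$ within $m_0$ pulls with probability at most $1/(20K)$. Each state would be resolved with probability at most $0.3$, a contradiction.

By our assumptions, $\omega$, $Hp\omega^2$ and $p\omega^2\log(2K)$ are all small multiples of $1/\log A$. It follows that
$$N\gtrsim\frac{CnK}{p\omega^2\log A}\gtrsim\frac{\mathcal NC\min\{H,C\tau\}}{\epsilon^2\log A}.$$

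### F.4 The third term

Assume $H\le\tau/2$, since otherwise the first term dominates up to a constant. Let
$$n=\lfloor(S-1)/3\rfloor,\qquad q=2/\tau\le\beta,\qquad\varrho=128\epsilon,\qquad b=12\varrho/(Cn).$$

**States and transitions.** There is a hub and $n$ groups $\{j,j^+,j^-\}$. At each step, with probability $q$, the next state is drawn from the law with mass $b$ on each $j$ and the rest on the hub. This ensures mixing within $\tau$ steps. Otherwise:

- The hub stays in place.
- At $j$, the action $a\in\{\pm1\}$ leads to $j^{a\sigma_j}$, where $\sigma_j$ is a hidden sign.
- The states $j^\pm$ return to $j$ with probability $\beta$ and otherwise stay.

The law $\rho_0$ puts mass $\varrho/n$ on each $j$ and the rest on the hub. Let $g_1=g_2$ be the indicator of the states $j^+$, minus its maximal occupancy.

**Behavior policy.** It is uniform at each $j$. The balance equations give $\mu(j,a)\ge\beta b/3$, $\mu(j^+)\ge b/4$ and $\mu(0)\ge\frac12$. The maximizer has $d(j^+)\le\varrho/n$ and $d(j)\le3\beta\varrho/n$. Hence $d\le C\mu$, with support size $2n+1$.

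**Unvisited groups.** The wrong action at $j$ has gap
$$\frac{\gamma(1-q)}{1-\gamma(1-q)(1-\beta)}\ge\frac H8 .$$
Let $X$ be the average over $j$ of the probability that the first action from $s_0=j$ is wrong. The loss is at least $\varrho X/8=16\epsilon X$.

If $Nqb\le\frac12$, each group is absent from the data with probability at least $\frac12$. For uniform signs this gives $\mathbb EX\ge\frac14$. So the loss exceeds $\epsilon$ with probability at least $3/16$. Therefore $N>1/(2qb)\gtrsim SC\tau/\epsilon$. This completes the proof of Theorem 5.1. ∎

### F.5 Proof of Proposition 6.1

Let $p=64\epsilon\beta\le\min\{\beta,\epsilon\}$. A state with reward $1$ moves to a trap with probability $p$ and otherwise stays. The trap has reward $0$. In the trap, one secret action has the same transition law as the rewarding state, and all other actions stay.

The behavior policy plays the secret action in the trap and a fixed action elsewhere. Take $\rho_0=\mu=(1-p,p)$. Then $C=\tau=1$ and $J^*=1-p$. If $N\le1/(2p)$, a trajectory started at the rewarding state misses the trap with probability at least $\frac12$. On this event the output is independent of the secret action.

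Fix such an output. Let $T_1$ be its first time in the trap, so that $\mathbb E\gamma^{T_1}\ge p/(2\beta)$. Weight paths by $\gamma^{T_1}$, and consider the first $\lceil H/4\rceil-1\le A/4$ actions the policy would try if none worked. At least half of all actions appear among them with weighted probability at most $\frac12$. If the secret action is one of these, the occupancy of the trap is at least
$$\beta\cdot\frac p{2\beta}\cdot\frac12\sum_{t<\lceil H/4\rceil}\gamma^t\ge\frac{3pH}{64}=3\epsilon .$$
The loss is then at least $3\epsilon-p>\epsilon$. For a uniform secret action, the algorithm fails with probability at least $\frac14$. Hence $N>1/(2p)=H/(128\epsilon)$. ∎
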